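\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\Topt}{T^n_{\mathrm{opt}}}
\newcommand{\Tlrf}{T^n_{\mathrm{LRF}}}

\begin{document}

\title{Irregular Job Parallelism and Bounded Mean Latency in Large-Scale Systems with Exponential Job Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Letting each job use $d\geq 2$ randomly chosen servers in parallel reduces the mean delay of a large system at load $\lambda$ from $1/(1-\lambda)$ to the order of $\log(1/(1-\lambda))$. We determine how much more can be gained when $d$ bounds only the \emph{average} number of servers per job. We consider Poisson arrivals, exponential job sizes that are unknown to the scheduler, and the limit of many servers. Each job draws its number of servers $D$ independently of its size and of the system state. The least mean delay over all laws of $D$ with $\E D\leq d$ and all non-anticipating policies lies between $1/(3(d-\lambda))$ and $15/(d-\lambda)$. Thus, for every $d>1$, it stays bounded as $\lambda\to1$. As $d\to\infty$, it is asymptotic to $4/(d(1+\sqrt{1-\lambda})^2)$, uniformly in $\lambda$. For each fixed law with $1<\E D<\infty$, we find the optimal delay up to a factor independent of $\lambda$; it stays bounded if and only if $\sum_k k^{-2}\log(1/\prob(D>k))<\infty$. The upper bounds are achieved by static priority rules. Under processor sharing, the delay grows at least logarithmically for every law with finite mean.
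\end{abstract}

\section{Introduction}\label{sec:intro}

Take $n$ unit-rate servers fed by a Poisson stream of jobs of rate $n\lambda$, where $\lambda<1$ and job sizes are exponential with mean one. In the model of Ganesh and Mukhopadhyay~\cite{GM}, each job is attached on arrival to $d$ servers drawn at random. These may all work on it at once, and it departs when their contributions add up to its size. For processor-sharing (PS) servers, the mean-field analysis of~\cite{GM} predicts that the mean delay in a large system is $O(\log\frac1{1-\lambda})$ in heavy traffic for every $d\geq2$, against $\frac{1}{1-\lambda}$ for $d=1$.

Every attachment of a job to a server costs communication. This leads the authors of~\cite{GM} to ask how much of the benefit of resource pooling is available for small $d$, and whether a server can do better than to share its capacity equally. We study the two questions together, treating $d$ as a budget. Each job receives a random number $D$ of servers, called its \emph{degree}, with $\E D\leq d$. The degree and the servers are still drawn without looking at the job's size or at the system. Hence no server sees a higher arrival rate than it does in~\cite{GM}. We write $T^*(d,\lambda)$ for the least mean delay, in the limit $n\to\infty$, over all such laws of $D$ and all non-anticipating scheduling policies that do not know job sizes.

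Our main finding is that the logarithm can be removed altogether. For all real $d\geq1$ and all $\lambda\in(0,1)$,
\begin{equation}\label{eq:main1}
\frac{1}{3(d-\lambda)}\leq T^*(d,\lambda)\leq\frac{15}{d-\lambda}.
\end{equation}
For example, let $\prob(D\geq k)=2/(k(k+1))$, so that a job uses two servers on average, and let every server give priority to jobs of smaller degree. Then the large-system mean delay is at most $9.5$ at every load below one. For large budgets we obtain the exact constant:
\begin{equation}\label{eq:main2}
T^*(d,\lambda)=\frac{4+o(1)}{d\,(1+\sqrt{1-\lambda})^2}\qquad\text{as $d\to\infty$, uniformly in $\lambda\in(0,1)$.}
\end{equation}
The order of limits matters. For fixed $n$, even complete pooling has mean delay $1/(n(1-\lambda))$, and so, as in~\cite{GM}, we let $n\to\infty$ before $\lambda\to1$.

\subsection{Contributions}

In Section~\ref{sec:lower}, we prove lower bounds that hold for all size-blind, non-anticipating policies, including centralised ones. They show that both ingredients of the example above are needed. If the degree is bounded, then no such policy avoids the logarithm. If the servers use PS, then no degree law with finite mean avoids it. The sharp constant in~\eqref{eq:main2} comes from a covering argument: when delays are short, the scheduler has too few recent jobs to choose from to cover the servers much better than a random selection would.

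The next three sections analyse the priority rule. In Section~\ref{sec:monotone}, we show that the capacity left unused by the high-priority jobs depends monotonically on the input. The Harris--FKG inequality then gives an exponential bound on delays that is uniform in $n$ and in the degree law. In Section~\ref{sec:limit}, we prove that, as $n\to\infty$, the unused service opportunities at different servers become independent renewal processes.

The main difficulty is that these opportunities come in bursts, and each priority class may make them burstier for the next. Since there are infinitely many classes, we cannot afford to lose a constant factor at each. In Section~\ref{sec:mf}, we identify a measure of burstiness that controls the delay, and we show that the class of degree $k\geq2$ increases it by a factor of at most $1+\rho_k/(k-1)$. Here $\rho_k$ is the fraction of the remaining capacity used by that class.

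Finally, in Section~\ref{sec:opt}, we prove~\eqref{eq:main1} and~\eqref{eq:main2}. We also determine the order of the optimal delay for every fixed degree law with $1<\E D<\infty$. It is $\log\frac1{1-\lambda}$ for bounded degrees and $\log\log\frac1{1-\lambda}$ for geometric degrees, and it is bounded exactly when
\begin{equation}\label{eq:criterion}
\sum_{k\geq1}\frac1{k^2}\log\frac1{\prob(D>k)}<\infty .
\end{equation}

\subsection{Related work}

With exponential sizes, the model is equivalent to cancel-on-complete redundancy with independent copies. For constant degree and first-come-first-served (FCFS) servers, Gardner {\em et al.}~\cite{Gardner} computed the mean delay, which grows logarithmically in the large-system limit. Bonald, Comte and Mathieu~\cite{BCM} extended the exact analysis to heterogeneous degrees, and Shneer and Stolyar~\cite{SS} proved asymptotic independence for a broad family of FCFS systems. For PS, the rigorous delay bound in~\cite{GM} is $1/(d(1-\lambda))$. Gast and Van Houdt~\cite{GVH} refined the mean-field approximation for several disciplines and found numerically that it is not asymptotically exact. We do not use that approximation.

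Randomising the number of choices has been studied without priorities. Hellemans and Van Houdt~\cite{HVH21} showed that least-loaded dispatching with a finite mixture of sample sizes has delay asymptotic to $\frac1{d-1}\log\frac1{1-\lambda}$, where $d$ is the mean sample size. In that setting, irregularity brings no first-order gain. Delay that stays bounded in heavy traffic has been obtained in other models by directing jobs to idle servers~\cite{Stolyar}, by using future arrivals~\cite{SSX}, or by letting the average degree grow with $n$~\cite{TX}. We know of no earlier result of this kind for state-independent server sets of bounded mean size and non-anticipating scheduling.

The priority rule that we use is the Least-Redundant-First (LRF) policy of Gardner, Harchol-Balter, Hyyti\"a and Righter~\cite{LRF}. It is optimal for exponential sizes when any two server sets are disjoint or nested~\cite{LRF,ARV}. Random server sets are far from nested, and simulations in~\cite{ARV} show that LRF can lose to FCFS in non-nested systems. The idea that irregular degrees can outperform regular ones near capacity is familiar from erasure codes~\cite{LMSS}. Our proof of the large-system limit follows the framework of Bramson, Lu and Prabhakar~\cite{BLP}, as does~\cite{GM}. The limiting process for a single class is a variant of the workload process under least-loaded dispatching~\cite{HVH18}.

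\section{System Model and Notation}\label{sec:model}

There are $n$ servers, indexed by $v\in[n]$. Jobs arrive as a Poisson process of rate $n\lambda$, with $\lambda\in(0,1)$. Each job has an exponential size of mean one and a degree distributed as a positive integer random variable $D$. A job of degree $k$ joins a uniformly random set of $\min(k,n)$ servers. Sizes and degrees are independent of each other and of the arrival times, and all choices are independent across jobs. The system starts empty.

A \emph{policy} divides the unit capacity of each server among the jobs present there, and may leave some of it unused. It may use the whole history of arrivals, degrees, server sets and departures, as well as independent randomness. It knows neither the sizes of unfinished jobs nor future arrivals. Thus a job departs at an instantaneous rate equal to the total capacity allotted to it. Let $N(t)$ be the number of jobs present at time $t$. In accordance with Little's law, the mean delay of the policy is
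\[
T^n=\limsup_{t\to\infty}\frac1{n\lambda t}\int_0^t\E N(s)\,ds .
\]
Let $\Topt$ be the infimum of $T^n$ over policies, and define
\[
T^*(d,\lambda)=\inf_{D:\ \E D\leq d}\ \limsup_{n\to\infty}\Topt .
\]
Under LRF, each server devotes its whole capacity to a job of smallest degree among those present there, taking the oldest in case of a tie and preempting when necessary. We denote its mean delay by $\Tlrf$.

For $k\geq1$, put
\[
p_k=\lambda\prob(D=k),\qquad \eps_k=1-\sum_{j\leq k}p_j,\qquad \rho_k=\frac{p_k}{\eps_{k-1}},\qquad \ell_k=\log\frac{\eps_{k-1}}{\eps_k}=-\log(1-\rho_k),
\]
with $\eps_0=1$ and $\eps_\infty=1-\lambda$. So $\eps_k$ is the capacity per server left over by jobs of degree at most $k$. For $u\in(0,\lambda)$, let $\kappa(u)=\min\{k:p_1+\dots+p_k\geq u\}$, and note that $\int_0^\lambda\kappa(u)\,du=\lambda\E D$. Our bounds involve
\begin{equation}\label{eq:I}
I=\sum_{k\geq1}\frac{\log(1/\eps_k)}{k(k+1)}=\sum_{k\geq1}\frac{\ell_k}{k}=\int_0^\lambda\frac{du}{(1-u)\kappa(u)}
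\end{equation}
and
\begin{equation}\label{eq:theta}
\theta(\lambda)=\frac4{(1+\sqrt{1-\lambda})^2}=\Bigl(\frac1\lambda\int_0^\lambda\frac{du}{\sqrt{1-u}}\Bigr)^2\in[1,4].
\end{equation}
Integrals without limits are over $(0,\infty)$, and $*$ denotes convolution on this half-line.

\section{Lower bounds}\label{sec:lower}

In this section, we bound the mean delay of an arbitrary policy from below. We may assume that $T^n<\infty$, so that there are times $t_i\to\infty$ along which $\E N(t_i)$ is bounded. For non-negative processes $Z_v(t)$, write
\[
\avg Z=\lim_{i\to\infty}\frac1{nt_i}\sum_{v\in[n]}\int_0^{t_i}\E Z_v(t)\,dt .
\]
We need only countably many such limits, and we pass to a subsequence along which they all exist.

For $1\leq k\leq\infty$, let $Q^k_v(t)$ be the number of jobs of degree at most $k$ at server $v$, and let $B^k_v(t)\in[0,1]$ be the capacity that $v$ allots to them. The expected number of departures equals the expected integral of the allotted capacity, and $\E N(t_i)$ is bounded. Moreover, a job of degree $j$ is present at no more than $j$ servers, and $\sum_{k\geq j}1/(k(k+1))=1/j$. These two observations give
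\begin{equation}\label{eq:basic}
\avg{B^k}=1-\eps_k,\qquad \lambda T^n\geq\sum_{k\geq1}\frac{\avg{Q^k}}{k(k+1)} .
\end{equation}

\begin{theorem}\label{thm:lower}
Suppose that $\E D\leq d$. The following hold for every $n$ and every $\lambda\in(0,1)$.
\begin{enumerate}
\item Every policy satisfies $\lambda T^n\geq I/(2\log(1+d))$.
\item Every policy satisfies $T^n\geq\max\{1/d,\ 1/(3(d-\lambda))\}$.
\item Under PS, $\lambda T^n\geq(j+1)\bigl(\lambda/d-(1-\lambda)(1+d)^j\bigr)$ for every integer $j\geq0$. Consequently, uniformly in $n$ and in the law of $D$,
\[
T^n\geq\frac{1-o(1)}{d\log(1+d)}\log\frac1{1-\lambda}\qquad\text{as }\lambda\to1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with a standard level-crossing argument. Fix $k\leq\infty$, and put $x_j=\avg{1(Q^k\leq j)}$ and $a=\sum_{i\leq k}ip_i\leq d$. The process $Q^k_v$ steps up at rate at most $a$ and down at rate at least $B^k_v$. As it starts at zero, it makes no more steps from $i+1$ to $i$ than from $i$ to $i+1$. Summing over $i\leq j$, we get $\avg{B^k1(Q^k\leq j+1)}\leq ax_j$. Since $\avg{1-B^k}=\eps_k$, we have $x_0\leq\eps_k$ and $x_{j+1}\leq\eps_k+ax_j$. Hence
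\begin{equation}\label{eq:levels}
x_j\leq\eps_k(1+a+\dots+a^j)\leq\eps_k(1+d)^j .
\end{equation}

For the first part, put $\alpha=\log(1/\eps_k)$ and $\beta=\log(1+d)\geq\log2$. By concavity, $1-e^{-z}\geq\min(z,\beta)/(2\beta)$ for $z\geq0$. Therefore
\begin{equation}\label{eq:Qlower}
\avg{Q^k}\geq\sum_{j\geq0}(1-x_j)\geq\frac1{2\beta}\sum_{j\geq0}\min\{(\alpha-j\beta)_+,\beta\}=\frac{\log(1/\eps_k)}{2\log(1+d)},
\end{equation}
and the claim follows from~\eqref{eq:basic}.

For the second part, the first inequality in~\eqref{eq:levels} with $k=1$ reads $x_j\leq1-p_1^{j+1}$, so $\avg{Q^1}\geq p_1/(1-p_1)$. A job of degree $k$ is served at rate at most $k$, so such jobs contribute at least $p_k/k$ to $\lambda T^n$. With $f=\prob(D=1)$, Jensen's inequality gives
\[
T^n\geq\E\Bigl[\frac1{D-\lambda f1(D=1)}\Bigr]\geq\frac1{d-\lambda f^2}.
\]
It remains to note that $1-f^2\leq2(1-f)\leq2(d-1)$, whence $d-\lambda f^2\leq3(d-\lambda)$.

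For the third part, let $Z_v$ be the sum of the reciprocal degrees of the jobs at $v$, so that $\sum_vZ_v\leq N$. Under PS, with $B^0_v=0$ and $0/0=0$, we have
\[
\frac{Z_v}{Q^\infty_v}=\sum_{k\geq1}\frac{B^k_v-B^{k-1}_v}{k}\leq1,\qquad \avg{Z/Q^\infty}\geq\lambda\E[1/D]\geq\lambda/d .
\]
Now average the inequality $Z_v\geq(j+1)\bigl(Z_v/Q_v^\infty-1(Q^\infty_v\leq j)\bigr)$ and use~\eqref{eq:levels} with $k=\infty$. For the asymptotic statement, take $j=\lfloor(\Lambda-\sqrt\Lambda)/\log(1+d)\rfloor$, where $\Lambda=\log\frac1{1-\lambda}$.
\end{proof}

The factor $\log(1+d)$ makes the first part of the theorem too weak to give~\eqref{eq:main2}. The next lemma removes this factor when the delay is small.

\begin{lemma}\label{lem:cover}
Suppose that a policy has $T^n\leq\sigma$, and put $\delta=2\sigma^{1/3}$. Then, for every $k<n$,
\[
\avg{Q^k}\geq\Bigl(1-\frac kn\Bigr)\log^+\frac1{\eps_k+\delta}.
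\]
\end{lemma}

\begin{proof}
Put $A=\sigma^{2/3}$, and call a job \emph{old} once its age is at least $A$. Each job that departs while old has contributed at least $A$ to the time integral of $N$. Hence the average capacity per server allotted to old jobs is at most $\lambda T^n/A\leq\sigma^{1/3}$.

Fix $t$, and let $\mathcal J$ be the set of all jobs of degree at most $k$ that arrived in $(t-A,t]$. Then $\E|\mathcal J|\leq nA$. Condition on their number and their degrees $D_i$. For $\mathcal S\subseteq\mathcal J$, let $C(\mathcal S)$ be the fraction of servers joined by at least one job of $\mathcal S$. Its conditional mean is
\[
\bar C(\mathcal S)=1-\prod_{i\in\mathcal S}\Bigl(1-\frac{D_i}n\Bigr)\leq1-\exp\Bigl(-\frac1{n-k}\sum_{i\in\mathcal S}D_i\Bigr).
\]
The indicator vector of a uniform subset of given size is negatively associated. This property is preserved by taking independent unions and by taking increasing functions of disjoint sets of coordinates~\cite{JP}. So the $n$ indicators whose average is $C(\mathcal S)$ are negatively associated, and the moment generating function of their sum is at most the product of their individual ones. By Hoeffding's lemma, $\E e^{z(C(\mathcal S)-\bar C(\mathcal S))}\leq e^{z^2/(8n)}$ for $z>0$. As there are $2^{|\mathcal J|}$ subsets, the conditional mean of $\Delta=\max_{\mathcal S}(C(\mathcal S)-\bar C(\mathcal S))$ is at most
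\[
\inf_{z>0}\Bigl(\frac{|\mathcal J|\log2}{z}+\frac z{8n}\Bigr)\leq\sqrt{|\mathcal J|/n}.
\]
Thus $\E\Delta\leq\sqrt A=\sigma^{1/3}$.

Now let $\mathcal S$ consist of the jobs of $\mathcal J$ that are still present at time $t$. The capacity per server allotted to them is at most
\[
C(\mathcal S)\leq\Delta+1-\exp\Bigl(-\frac1{n-k}\sum_vQ^k_v(t)\Bigr).
\]
Adding the old jobs, averaging, and applying Jensen's inequality, we obtain from~\eqref{eq:basic} that $1-\eps_k\leq\delta+1-\exp(-\frac n{n-k}\avg{Q^k})$. This proves the lemma.
\end{proof}

\begin{theorem}\label{thm:sharp}
If $\E D\leq d$, then $\liminf_{n\to\infty}\Topt\geq(1-8d^{-1/6})\,\theta(\lambda)/d$ for every $\lambda\in(0,1)$.
\end{theorem}

\begin{proof}
Denote the lower limit by $T$, and put $\sigma=4/d$ and $\delta=2\sigma^{1/3}$. Since $4\sqrt\delta\leq8d^{-1/6}$, it suffices to prove that $dT\geq(1-4\sqrt\delta)\theta(\lambda)$. We may assume that $T<\sigma$ and $\delta<1$. If $\lambda<\sqrt\delta$, the claim follows from Theorem~\ref{thm:lower}, because $dT\geq1\geq(1-\lambda)\theta(\lambda)$.

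Suppose that $\lambda\geq\sqrt\delta$. Apply Lemma~\ref{lem:cover} along a sequence of system sizes and policies with $T^n\to T$. By~\eqref{eq:basic} and Fatou's lemma,
\[
\lambda T\geq\sum_{k\geq1}\frac1{k(k+1)}\log^+\frac1{\eps_k+\delta}
=\sum_{k\geq1}\frac1{k(k+1)}\int_\delta^\lambda\frac{1(\kappa(u)\leq k)}{1+\delta-u}\,du
=\int_\delta^\lambda\frac{du}{(1+\delta-u)\kappa(u)}.
\]
Since $\int_\delta^\lambda\kappa(u)\,du\leq\lambda d$, the Cauchy--Schwarz inequality and~\eqref{eq:theta} give
\[
dT\geq\Bigl(1-\frac\delta\lambda\Bigr)^2\theta(\lambda-\delta)\geq\frac{(1-\sqrt\delta)^2}{(1+\sqrt\delta)^2}\,\theta(\lambda)\geq(1-4\sqrt\delta)\,\theta(\lambda).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:regular}
For $D\equiv d$ and fixed $\lambda$, apply Lemma~\ref{lem:cover} with $\sigma=\frac1{\lambda d}\log\frac1{1-\lambda}$. It gives $\liminf_n\Topt\geq(1-o(1))\sigma$ as $d\to\infty$. This is the large-$d$ value that the mean-field model of~\cite{GM} predicts for PS. So, for a large constant degree and a fixed load, no policy improves on that prediction to first order.
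\end{remark}

\section{Monotonicity and uniform bounds}\label{sec:monotone}

In this section and the next two, the policy is LRF and the degree law is arbitrary. We construct the system from a Poisson process of jobs on the whole time axis, together with an independent unit-rate Poisson process of \emph{tokens} at each server. At a token of server $v$, the job of highest priority present at $v$, if there is one, leaves the system. Since sizes are exponential, this reproduces the law of the LRF system. To start the system empty at time $-s$, we discard the jobs that arrive earlier.

A job is unaffected by jobs of lower priority. Hence, on any bounded time window beginning at $-s$, the dynamics have the following equivalent description. Take the jobs in order of priority, and let each one \emph{claim} the earliest unclaimed token, if there is one, that lies after its arrival time and belongs to one of its servers.

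\begin{lemma}\label{lem:mono}
If tokens are added or jobs are deleted, then the set of unclaimed tokens at each stage of this procedure can only grow, and no remaining job departs later.
\end{lemma}

\begin{proof}
Let $U\subseteq U'$ be the unclaimed sets at some stage, before and after the modification. A deleted job removes a token only from $U$. Consider a job common to both systems that claims $x$ from $U'$. It has no earlier token available in $U$. If $x\in U$, it therefore claims $x$ from $U$ as well. If $x\notin U$, removing $x$ from $U'$ does no harm. In every case the inclusion is preserved.
\end{proof}

Let $\Xi^{k,[s]}_v$ be the set of tokens of $v$ that are not claimed by jobs of degree at most $k$ when the system starts at time $-s$. By Lemma~\ref{lem:mono}, these sets decrease as $s\to\infty$ to a set $\Xi^k_v$, and the limit is reached on every bounded interval. The family $(\Xi^k_v)_{v\in[n]}$ is stationary in time and exchangeable in $v$. It is independent of the jobs of degree greater than $k$.

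\begin{theorem}\label{thm:uniform}
Let $\gamma=(1-\sqrt\lambda)^2$ and $H^n_k(y)=\prob(\Xi^k_v\cap(0,y]=\emptyset)$. For all $n$, all $k$ and all $x,y\geq0$,
\begin{equation}\label{eq:nwu}
H^n_k(x+y)\geq H^n_k(x)H^n_k(y),\qquad H^n_k(y)\leq e^{-\gamma y}.
\end{equation}
In the system started empty, a job arriving at any given time has delay greater than $y$ with probability at most $e^{-\gamma y}$, whatever its degree. Furthermore, $\Xi^k_v$ has intensity $\eps_k$.
\end{theorem}

\begin{proof}
We use the Harris--FKG inequality in the following form~\cite[Theorem 20.4]{LP}. Two bounded functions of a Poisson process are non-negatively correlated if both are increasing in the points of a given region and decreasing in the points of its complement. By Lemma~\ref{lem:mono}, each event $\{\Xi^{k,[s]}_v\cap(x,x+y]=\emptyset\}$ is increasing in the jobs and decreasing in the tokens, and so is any intersection of such events.

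Let $H_s(y)$ be the probability of this event for $x=0$. It increases to $H^n_k(y)$ as $s\to\infty$. For $x\geq0$, the event has probability $H_{s+x}(y)\geq H_s(y)$. Hence $H_s(x+y)\geq H_s(x)H_s(y)$, which gives the first inequality.

For the second, we apply the Harris--FKG inequality to all $n$ servers and $m$ consecutive intervals of length $y$, in the manner of the square-root trick of percolation theory. If all these events occur, then the number of jobs arriving in $(-s,my]$ is at least the number of tokens in $(0,my]$. These numbers are independent Poisson variables $P$ and $P'$, with means $n\lambda(s+my)$ and $nmy$. Therefore
\[
H_s(y)^{nm}\leq\prob(P\geq P')\leq\E\lambda^{(P'-P)/2}=\exp\bigl(ns(\sqrt\lambda-\lambda)-nm\gamma y\bigr).
\]
Take $(nm)$th roots, let $m\to\infty$, and then let $s\to\infty$.

A job of degree $k$ inserted at time $t$ and joining $v$ departs no later than the first token after $t$ of the set $\Xi^k_v$ computed without it. As arrivals are Poisson, the bound on delays follows. In particular, the expected number of jobs present at any time is at most $n/\gamma$. Counting claimed tokens and using exchangeability, we get $\E|\Xi^{k,[0]}_v\cap(0,t]|=\eps_kt+O(1)$. On the other hand, $\E|\Xi^{k,[0]}_v\cap(s,s+1]|=\E|\Xi^{k,[s]}_v\cap(0,1]|$ decreases to the intensity of $\Xi^k_v$ as $s\to\infty$. So this intensity is $\eps_k$.
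\end{proof}

\section{Convergence to the mean-field limit}\label{sec:limit}

We now add the priority classes one at a time. Fix $k\geq1$. In the \emph{$s$-system}, the jobs of degree $k$ that arrive after time $-s$ claim tokens from $(\Xi^{k-1}_v)_{v\in[n]}$ in their order of arrival. Let $\Xi^{k,s}_v$ be the set of tokens of $\Xi_v^{k-1}$ that they never claim. For $t\geq-s$, let $t+V^s_v(t)$ be the first token of $\Xi^{k-1}_v$ after $t$ that is not claimed by a job arriving in $(-s,t]$.

As $s\to\infty$, the set $\Xi^{k,s}_v$ decreases to $\Xi^k_v$. Indeed, $\Xi^{k,s}_v\subseteq\Xi^{k,[s]}_v$ by Lemma~\ref{lem:mono}. Conversely, on any bounded window $(-s,t]$, the families $(\Xi^{k-1}_v)_v$ and $(\Xi^{k-1,[r]}_v)_v$ agree for large $r$, so Lemma~\ref{lem:mono} gives $\Xi^{k,s}_v\supseteq\Xi^{k,[r]}_v\supseteq\Xi^k_v$ there. Likewise, $V^s_v(t)$ increases to a stationary limit $V_v(t)$. This limit is at most the distance from $t$ to the next point of $\Xi^k_v$, and hence
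\begin{equation}\label{eq:Vtail}
\prob(V_v(t)>y)\leq e^{-\gamma y}.
\end{equation}

By Lemma~\ref{lem:mono}, in the system started empty, the delay of a job of degree $k$ arriving at time $t$ is at most the minimum of $V_v(t-)$ over its servers. Since arrivals are Poisson, it follows that
\begin{equation}\label{eq:tau}
\lambda\Tlrf\leq\sum_{k\geq1}p_k\tau^n_k,\qquad\text{where}\quad\tau^n_k=\E\min_{v\leq\min(k,n)}V_v(0)\leq\frac1\gamma
\end{equation}
and the $k$th term uses the variables $V_v$ of class $k$.

To describe the limit, let $X$ be a positive random variable and $a(\cdot)$ a bounded non-negative function. The \emph{cavity process} with jump $X$ and rate $a$ is the following Markov process on $(0,\infty)$. It decreases at unit speed. At level $y$, it jumps up by a fresh copy of $X$ at rate $a(y)$. Whenever it reaches zero, it jumps at once to a fresh copy of $X$, and we call these instants its \emph{zeros}.

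\begin{theorem}\label{thm:limit}
For each $k\geq1$, there is a stationary renewal process $\Xi^k$ of intensity $\eps_k$ such that, for every fixed $j$, the sets $\Xi^k_1,\dots,\Xi^k_j$ converge jointly in distribution, as $n\to\infty$, to independent copies of $\Xi^k$. The function $y\mapsto\prob(\Xi^k\cap(0,y]=\emptyset)$ satisfies~\eqref{eq:nwu}.

For $k\geq2$, the variables $V_1(0),\dots,V_j(0)$ converge to independent copies of a variable with some tail function $G$. Its law is stationary for the cavity process whose jump is distributed as a gap of $\Xi^{k-1}$ and whose rate is
\begin{equation}\label{eq:rate}
a(y)=kp_kG(y)^{k-1}.
\end{equation}
The zeros of this stationary process have the law of $\Xi^k$.
\end{theorem}

The plan is to let $n\to\infty$ in the $s$-system, where a server depends on only finitely many others, and then to let $s\to\infty$. The following lemma allows us to exchange the two limits. Its proof turns a discrepancy between two coupled systems into unused service, an idea taken from~\cite{BLP,GM}.

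\begin{lemma}\label{lem:unif}
For all $n$ and $k$, and all $s,b>0$,
\[
\prob\bigl(\Xi^{k,s}_v\cap(0,b]\neq\Xi^k_v\cap(0,b]\bigr)\leq\frac b{\gamma s},\qquad
\prob\bigl(V^s_v(0)\neq V_v(0)\bigr)\leq e^{-\gamma b}+\frac{be^{kb}}{\gamma s}.
\]
In particular, both probabilities tend to zero as $s\to\infty$, uniformly in $n$.
\end{lemma}

\begin{proof}
The function $\eta(s)=\E|(\Xi^{k,s}_v\setminus\Xi^k_v)\cap(0,b]|$ is non-increasing. By stationarity,
\[
\sum_{i=0}^{m-1}\eta(ib)=\E|\Xi^{k,0}_v\cap(0,mb]|-(\eps_{k-1}-p_k)mb .
\]
The right side is $1/n$ times the expected number of jobs present at time $mb$ in the $0$-system. By~\eqref{eq:Vtail}, it is at most $1/\gamma$. Taking $m=\lfloor s/b\rfloor+1$ gives $\eta(s)\leq b/(\gamma s)$, which proves the first bound.

Suppose that $V^s_v(0)<V_v(0)\leq b$. Then the token at time $V^s_v(0)$ is not in $\Xi^k_v$. If, in addition, no job of degree $k$ joins $v$ during $(0,b]$, then this token is in $\Xi^{k,s}_v$. The additional event has probability at least $e^{-kb}$. It is independent of $(V^s_v(0),V_v(0))$, since this pair depends only on $(\Xi^{k-1}_w)_w$ and on the jobs of degree $k$ arriving by time $0$. Hence $\prob(V^s_v(0)<V_v(0)\leq b)\leq e^{kb}\eta(s)$, and~\eqref{eq:Vtail} completes the proof.
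\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We use induction on $k$. For $k=1$, the sets $\Xi^1_v$ are the unused services of independent stationary $M/M/1$ queues of load $p_1$, and the claim is clear. Let $k\geq2$.

\emph{Step 1: the limit $n\to\infty$.} Fix $s$ and $b$. When a job of degree $k$ joins $v$ at time $t$, call the minimum of $V^s_w(t-)$ over its other $k-1$ servers its \emph{offer}. The job claims a token of $v$ exactly when $V^s_v(t-)$ is smaller than the offer. So the path of $V^s_v$ up to time $b$ is determined by $\Xi^{k-1}_v$ and by the arrival times and offers of the jobs joining $v$ in $(-s,b]$. Each offer is determined in the same way by the earlier histories of $k-1$ other servers.

Follow these dependencies backwards from time $b$ to time $-s$. The exploration is dominated by a branching process in which each individual produces $k-1$ children at rate $kp_k$. This process is almost surely finite over a period of length $s+b$, and its law does not depend on $n$. The new servers are sampled uniformly. So, with probability tending to one, the explorations from servers $1,\dots,j$ meet no server twice and agree with $j$ independent copies of the branching tree.

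The explorations use only jobs of degree $k$, and are therefore independent of the exchangeable family $(\Xi^{k-1}_v)_v$. By the induction hypothesis, the token sets at the explored servers converge to independent copies of $\Xi^{k-1}$. In the limit, almost surely, the recursion involves finitely many tokens and no ties occur. The continuous mapping theorem now shows that the pairs $(V^s_v(0),\Xi^{k,s}_v\cap(0,b])$, $v\leq j$, converge to independent copies of the corresponding pair computed at the root of the tree.

Let $V^s(t)$ be the process at the root. By stationarity of $\Xi^{k-1}$, its tail function at time $t$ depends only on $s+t$, and we denote it by $G_{s+t}$. Given the arrival times at the root, the offers come from disjoint subtrees. They are thus independent of each other and of the tokens of the root, and an offer made at time $t$ has tail $G_{s+t}^{k-1}$. The pointer $t+V^s(t)$ advances through the tokens of the root one at a time, because all tokens beyond it are unclaimed. Whether it advances does not depend on the gaps beyond it. Since $\Xi^{k-1}$ is a renewal process, $V^s$ is therefore a cavity process with the time-dependent rate $kp_kG_{s+t}(y)^{k-1}$. Its zeros are the unclaimed tokens.

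\emph{Step 2: the limit $s\to\infty$.} Total variation distance is lower semicontinuous under weak convergence. By Lemma~\ref{lem:unif}, the laws of $V^s(0)$ therefore form a Cauchy family in total variation as $s\to\infty$. Let $G$ be the tail of the limit. The rates in Step 1 converge to~\eqref{eq:rate}, uniformly in $y$ and in $t\geq0$. Coupling the jumps, we see that $(V^s(t))_{0\leq t\leq b}$ converges in total variation to the cavity process $V$ with rate~\eqref{eq:rate} and initial tail $G$. Its tail at time $t$ is $\lim_sG_{s+t}=G$, so it is stationary.

The approximation in Lemma~\ref{lem:unif} is uniform in $n$. Hence the pairs $(V_v(0),\Xi^k_v\cap(0,b])$, $v\leq j$, converge to independent copies of $V(0)$ together with the zeros of $V$ in $(0,b]$. By stationarity, the convergence of the token sets extends to the whole line. The token counts are dominated by Poisson variables, so the intensity $\eps_k$ passes to the limit. The inequalities~\eqref{eq:nwu} also pass to the limit, since a stationary point process almost surely has no point at a given time. In particular, $V$ almost surely has infinitely many zeros. By the strong Markov property, they form a renewal process.
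\end{proof}

\section{Mean-field analysis}\label{sec:mf}

Let $Y_k$ be the first point of $\Xi^k$ after time zero. Define
\[
M_k=\E Y_k\leq1/\gamma,\qquad m_k=\eps_kM_k .
\]
The number $m_k$ measures the burstiness of $\Xi^k$; it would equal one for a Poisson process. We show that $m_{k-1}$ controls the delay of class $k$, and that $m_k$ is not much larger than $m_{k-1}$. This leads to the following bound.

\begin{theorem}\label{thm:upper}
For every degree law and every $\lambda\in(0,1)$,
\[
\limsup_{n\to\infty}\lambda\Tlrf\leq\frac1{\eps_1}\Biggl(p_1+\sum_{k\geq2}\frac{\ell_k}{k-1}\prod_{j=2}^{k-1}\Bigl(1+\frac{\rho_j}{j-1}\Bigr)\Biggr).
\]
\end{theorem}

For the next three lemmas, fix $k\geq2$, and write $\rho=\rho_k$, $Y=Y_{k-1}$ and $M=M_{k-1}$. Let $X$ be a gap of $\Xi^{k-1}$. Then $Y$ has density $h(y)=\eps_{k-1}\prob(X>y)\leq1$, and we denote its tail by $H$. The first inequality in~\eqref{eq:nwu} says that $Y$ is \emph{new worse than used}, in the language of reliability theory~\cite{BP}. Integrating it over $x$ gives
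\begin{equation}\label{eq:nwue}
\int_y^\infty H(z)\,dz\geq MH(y),\qquad y\geq0 .
\end{equation}
Let $V$ and $G$ be the stationary cavity process and its tail from Theorem~\ref{thm:limit}.

\begin{lemma}\label{lem:rde}
We have $G=H+\rho\,h*G^k$. Equivalently,
\begin{equation}\label{eq:rde}
V(0)\overset{d}{=}Y+\xi\min(V^{(1)},\dots,V^{(k)}),
\end{equation}
where $\xi$ is Bernoulli with mean $\rho$, the $V^{(i)}$ are copies of $V(0)$, and all variables on the right are independent.
\end{lemma}

\begin{proof}
Since $V$ descends at unit speed, its rate $g(y)$ of downcrossings of level $y$ is a density for $V(0)$. In stationarity, this equals the rate of upcrossings. Zeros occur at rate $\eps_k$, so for almost every $y$,
\[
g(y)=\eps_k\prob(X>y)+\int_0^yg(z)a(z)\prob(X>y-z)\,dz .
\]
By~\eqref{eq:rate}, this reads $g=(1-\rho)h+\rho\,h*(kG^{k-1}g)$. As $kG^{k-1}g$ is the density of the minimum of $k$ copies of $V(0)$, we obtain~\eqref{eq:rde}.
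\end{proof}

\begin{lemma}\label{lem:delay}
We have $p_k\int G^k\leq m_{k-1}\ell_k/(k-1)$.
\end{lemma}

\begin{proof}
For non-negative variables, write $Z\preceq Z'$ if $\E\psi(Z)\leq\E\psi(Z')$ for all continuous non-decreasing concave $\psi\geq0$. It suffices to check this for the functions $\min(\cdot,y)$. By~\eqref{eq:nwue}, the function $R(y)=\int_y^\infty H(z)\,dz$ satisfies $R'\geq-R/M$, so $R(y)\geq Me^{-y/M}$. Since $\E\min(Y,y)=M-R(y)$, we obtain the classical comparison $Y\preceq Y_*$, where $Y_*$ is exponential with mean $M$.

Iterate the distributional recursion~\eqref{eq:rde}, starting from the variable zero. The tails increase to a $[0,1]$-valued solution of the Volterra equation in Lemma~\ref{lem:rde}. This solution is $G$, by Gronwall's inequality. Let $G_*$ be the corresponding limit when $Y$ is replaced by $Y_*$. The map $(y,v_1,\dots,v_k)\mapsto y+\xi\min_iv_i$ is non-decreasing and concave in each argument. Replacing the independent arguments one at a time, we see that the order $\preceq$ holds between the two iterations at every step, and also between the minima of $k$ independent copies. By monotone convergence, $\int G^k\leq\int G_*^k$.

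For the exponential variable, the Volterra equation becomes $MG_*'=-G_*+\rho G_*^k$ with $G_*(0)=1$. Up to a change of scale, this is the FCFS equation of~\cite{Gardner}. Its solution decreases to zero, and the substitution $x=G_*(y)$ gives
\[
\rho\int G_*^k=M\int_0^1\frac{\rho x^{k-1}}{1-\rho x^{k-1}}\,dx\leq M\int_0^1\frac{\rho x^{k-2}}{1-\rho x^{k-1}}\,dx=\frac{M\ell_k}{k-1}.
\]
Multiplying by $\eps_{k-1}$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:burst}
We have $m_k\leq m_{k-1}\bigl(1+\rho_k/(k-1)\bigr)$.
\end{lemma}

\begin{proof}
Both $M_k$ and $1/\eps_k$ are mean times for the cavity process to reach zero, starting from $V(0)$ and from $X$ respectively. We first derive a formula for such times.

Put $w(y)=k\rho G(y)^{k-1}$ and $\mathcal Kf=h*(wf)$. Define
\[
\phi_0=1,\qquad\phi_{i+1}(y)=w(y)\,\E\phi_i(y+Y),\qquad\phi=\sum_{i\geq0}\phi_i .
\]
Since $w$ is non-increasing, so is each $\phi_i$, and so is $\phi$. By Tonelli's theorem, $\int\phi_i\,\mathcal Kf=\int\phi_{i+1}f$ for $f\geq0$. Hence
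\begin{equation}\label{eq:dual}
\int\phi f=\sum_{i\geq0}\int\mathcal K^if=\int f+\int\phi\,\mathcal Kf .
\end{equation}

Start the cavity process from a level $Z$ distributed as $V(0)$ or as $X$. By Theorem~\ref{thm:limit}, it reaches zero almost surely. Let $\nu(y)$ be the expected number of downcrossings of $y$ before it does so. This is also the expected occupation density at $y$. The number of downcrossings equals $1(Z>y)$ plus the number of upcrossings, and therefore, for almost every $y$,
\[
\nu(y)=\prob(Z>y)+\int_0^y\nu(z)a(z)\prob(X>y-z)\,dz=\prob(Z>y)+\mathcal K\nu(y).
\]
After each downcrossing of $y$, the process reaches zero without jumping with probability at least $e^{-ky}$. So $\nu(y)\leq e^{ky}$. The operator $\mathcal K$ is a Volterra operator with bounded kernel, and hence $\mathcal K^i\nu\to0$ on bounded intervals. Iterating the last display, we get $\nu=\sum_i\mathcal K^i\prob(Z>\cdot)$. By~\eqref{eq:dual}, the mean time to reach zero is $\int\nu=\int\phi(y)\prob(Z>y)\,dy$. For our two choices of $Z$, this gives
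\begin{equation}\label{eq:two}
\int\phi G=M_k<\infty,\qquad\int\phi h=\frac{\eps_{k-1}}{\eps_k}=\frac1{1-\rho}.
\end{equation}

Now Lemma~\ref{lem:rde} shows that $G\geq H$ and $\mathcal KG=k\rho\,h*G^k=k(G-H)$. Taking $f=G$ in~\eqref{eq:dual} and rearranging, we obtain the identity
\[
(k-1)M_k=k\int\phi H-\int G .
\]
By~\eqref{eq:nwue}, the law with density $H/M$ is stochastically larger than the law with density $h$. Since $\phi$ is non-increasing, \eqref{eq:two} yields $\int\phi H\leq M\int\phi h=M/(1-\rho)$. Also, $\int G\geq\int H=M$. Hence
\[
(k-1)M_k\leq M\,\frac{k-1+\rho}{1-\rho}.
\]
Multiplying by $\eps_k=(1-\rho)\eps_{k-1}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The jobs of degree one form $M/M/1$ queues of load $p_1$, so $\tau^n_1=1/\eps_1$. From queue length $q$, the first unused service of such a queue occurs after mean time $(q+1)/\eps_1$. The stationary mean of $q+1$ is $1/\eps_1$. Thus $M_1=1/\eps_1^2$ and $m_1=1/\eps_1$.

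For $k\geq2$, Theorem~\ref{thm:limit} and~\eqref{eq:Vtail} give $\tau^n_k\to\int G^k$ as $n\to\infty$. By Lemmas~\ref{lem:delay} and~\ref{lem:burst},
\[
\lim_{n\to\infty}p_k\tau^n_k\leq\frac{m_{k-1}\ell_k}{k-1}\leq\frac1{\eps_1}\frac{\ell_k}{k-1}\prod_{j=2}^{k-1}\Bigl(1+\frac{\rho_j}{j-1}\Bigr).
\]
Since $\tau^n_k\leq1/\gamma$, we may pass to the limit in~\eqref{eq:tau} by dominated convergence.
\end{proof}

\section{Optimal parallelism}\label{sec:opt}

We now combine the upper and lower bounds. We first optimise over the degree law.

\begin{theorem}\label{thm:budget}
The following hold for every $\lambda\in(0,1)$.
\begin{enumerate}
\item For every real $d\geq1$,
\[
\frac1{3(d-\lambda)}\leq T^*(d,\lambda)\leq\frac{15}{d-\lambda}.
\]
The upper bound is achieved by LRF with a degree law that depends only on $d$.
\item For every real $d>8$,
\[
(1-8d^{-1/6})\frac{\theta(\lambda)}d\leq T^*(d,\lambda)\leq\frac{\theta(\lambda)}{d-8}.
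\]
The upper bound is achieved by LRF with a degree law that depends on $d$ and $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are contained in Theorems~\ref{thm:lower} and~\ref{thm:sharp}.

For the first upper bound, let
\[
\prob(D\geq k)=\min\Bigl\{1,\frac c{k(k+1)}\Bigr\},\qquad k\geq2 .
\]
If $d\leq4$, take $r=2$ and $c=2(d-1)$, so that $\E D=d$. If $d>4$, take $r=\lfloor d/2\rfloor$ and $c=r(r+1)$, so that $\E D=2r\leq d$. In both cases, $p_k=0$ for $2\leq k<r$, and $\prob(D=k)=\frac2{k+2}\prob(D\geq k)$ for $k\geq r$. Since $\eps_{k-1}\geq\prob(D\geq k)$, we have $\rho_k\leq2\lambda/(k+2)$ for $k\geq r$. By convexity of $-\log(1-x)$ and of $1/x$,
\[
\ell_k\leq\lambda\log\frac{k+2}k\leq\lambda\Bigl(\frac1k+\frac1{k+2}\Bigr)=\frac{2\lambda(k+1)}{k(k+2)}.
\]
The product in Theorem~\ref{thm:upper} is at most
\[
\prod_{j=r}^{k-1}\frac{j(j+1)}{(j-1)(j+2)}=\frac{(k-1)(r+1)}{(r-1)(k+1)}.
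\]
It follows that
\begin{equation}\label{eq:explicit}
\limsup_{n\to\infty}\Tlrf\leq\frac1{\eps_1}\Bigl(\prob(D=1)+\frac{r+1}{r-1}\sum_{k\geq r}\frac2{k(k+2)}\Bigr)=\frac1{\eps_1}\Bigl(\prob(D=1)+\frac{2r+1}{r(r-1)}\Bigr).
\end{equation}
If $d\leq4$, then $\eps_1=1-\lambda+\lambda(d-1)/3$, and so $d-\lambda=d(1-\lambda)+\lambda(d-1)\leq4\eps_1$. The right side of~\eqref{eq:explicit} is then at most $14/(d-\lambda)$. If $d>4$, then $\prob(D=1)=0$, $\eps_1=1$ and $d-\lambda\leq2r+2$. The claim follows because $(2r+2)(2r+1)\leq15r(r-1)$ for $r\geq2$.

For the second upper bound, write $\theta=\theta(\lambda)$ and $c=d/\sqrt\theta>4$. Let
\[
D=\bigl\lfloor c/\sqrt{1-U}\bigr\rfloor,\qquad U\text{ uniform on }(0,\lambda).
\]
Then $p_1=0$, and $\E D\leq c\sqrt\theta=d$ by~\eqref{eq:theta}. For almost every $u$, we have $\kappa(u)-1\geq(c-2)/\sqrt{1-u}$. Hence
\[
J:=\sum_{k\geq2}\frac{\ell_k}{k-1}=\int_0^\lambda\frac{du}{(1-u)(\kappa(u)-1)}\leq\frac{\lambda\sqrt\theta}{c-2}\leq\frac{\lambda\theta}{d-4}<1 .
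\]
If we replace $\rho_j$ by its upper bound $\ell_j$, the sum in Theorem~\ref{thm:upper} telescopes. We obtain
\[
\limsup_{n\to\infty}\lambda\Tlrf\leq\prod_{k\geq2}\Bigl(1+\frac{\ell_k}{k-1}\Bigr)-1\leq e^J-1\leq\frac J{1-J}\leq\frac{\lambda\theta}{d-8}.\qedhere
\]
\end{proof}

\begin{remark}
For $d=2$, the first law in the proof has $\prob(D=1)=2/3$ and $\eps_1\geq1/3$. So~\eqref{eq:explicit} gives the bound $9.5$ quoted in Section~\ref{sec:intro}. For large $d$, the second law is a truncated and rounded Pareto law of index two. It replaces the factor $\frac1\lambda\log\frac1{1-\lambda}$ of Remark~\ref{rem:regular} by $\theta(\lambda)$. By~\eqref{eq:theta} and the Cauchy--Schwarz inequality, this is a strict improvement at every load.
\end{remark}

The degree law may also be dictated by the jobs rather than chosen by the designer. The next theorem gives the order of the optimal delay in that case.

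\begin{theorem}\label{thm:law}
Let $1<\E D<\infty$, and let $I$ be given by~\eqref{eq:I}. For every $\lambda\in(0,1)$,
\[
\frac I{2\log(1+\E D)}\leq\liminf_{n\to\infty}\lambda\Topt\leq\limsup_{n\to\infty}\lambda\Topt\leq\frac{11\,I}{\prob(D\geq2)} .
\]
In particular, $\limsup_n\Topt$ stays bounded as $\lambda\to1$ if and only if~\eqref{eq:criterion} holds.
\end{theorem}

\begin{proof}
The lower bound is the first part of Theorem~\ref{thm:lower}. For the upper bound, we merge priority classes so as to keep the product in Theorem~\ref{thm:upper} bounded. Let $D'=2^{\lfloor\log_2D\rfloor}$. Let each job use only a uniformly chosen subset of $\min(D',n)$ of its servers, and apply LRF with respect to $D'$. This is a policy for the original system, and it behaves as the LRF system with degree law $D'$. We mark the parameters of that system with primes.

We have $p_1'=p_1\leq\ell_1$ and $\eps'_1=\eps_1\geq\prob(D\geq2)$. Since $\rho'_j\leq1$, and $\rho_j'=0$ unless $j$ is a power of two, the product in Theorem~\ref{thm:upper} is at most $\prod_{i\geq1}(1-2^{-i})^{-1}<3.5$. For $u>p_1$, we have $\kappa'(u)\geq2$, and so $\kappa(u)\leq2\kappa'(u)-1\leq3(\kappa'(u)-1)$. Therefore
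\[
\sum_{k\geq2}\frac{\ell_k'}{k-1}=\int_{p_1}^\lambda\frac{du}{(1-u)(\kappa'(u)-1)}\leq3(I-\ell_1),
\]
and the upper bound follows from Theorem~\ref{thm:upper}. Finally, $\eps_k$ decreases to $\prob(D>k)$ as $\lambda\to1$. The last statement follows by monotone convergence in~\eqref{eq:I}.
\end{proof}

\begin{remark}
Let $\Lambda=\log\frac1{1-\lambda}$. Since $\eps_k=1-\lambda+\lambda\prob(D>k)$, we have
\[
I=\sum_{k\geq1}\frac{\min\{\Lambda,\,-\log\prob(D>k)\}}{k(k+1)}+O(1)\qquad\text{as }\lambda\to1 .
\]
So the optimal large-system delay is of order $\Lambda$ if $D$ is bounded and not identically one. It is of order $(\log\Lambda)^2$ if $D-1$ is Poisson, and of order $\log\Lambda$ if $D$ is geometric. It is bounded if $\prob(D>k)=e^{-k^\alpha}$ with $0<\alpha<1$. In particular, bounded delay is compatible with all moments of the degree being finite.
\end{remark}

\section{Conclusion and Discussions}\label{sec:discussion}

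We have determined how far the mean delay in the model of~\cite{GM} can be reduced by choosing the degree law and a size-blind scheduling policy, subject to an average of at most $d$ servers per job. In the large-system limit, the answer is $1/(d-\lambda)$ up to absolute constants, and it is asymptotic to $\theta(\lambda)/d$ for large $d$. Any budget above one is enough to keep the mean delay bounded in heavy traffic. A server needs to know only the degrees and the arrival order of its own jobs.

The gain concerns the mean delay of jobs, and it does not extend to the occupancy of servers. By~\eqref{eq:Qlower} with $k=\infty$, the mean occupancy is at least $\log\frac1{1-\lambda}/(2\log(1+d))$ for every degree law within the budget and every policy with finite mean delay. Thus the logarithmic order of occupancy predicted in~\cite{GM} cannot be improved. What irregularity achieves is that most of this occupancy comes from a few jobs, each present at many servers. These jobs keep the servers from idling, and they have the lowest priority.

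Several questions remain. Our bounds leave a constant-factor gap in $T^*(d,\lambda)$ for fixed $d$. Our proof of the large-system limit gives no rate, so we do not know how large $n$ must be, as a function of $\lambda$, before the upper bounds take effect. Finally, the token construction relies on exponential sizes, and it would be interesting to know for which other size distributions a bounded mean degree allows a bounded mean delay.

\end{document}
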